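# AN EXPONENTIAL GAP BETWEEN ANY TWO PRIVACY LEVELS IN LOCAL DIFFERENTIAL PRIVACY WITH REPEATED CLIENT PARTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Client sampling under personalized local differential privacy (LDP) rests on an exchange: clients with smaller budgets contribute less, but more of them can make up the difference. We show that this exchange can have exponential cost when clients participate repeatedly. For any fixed $0<\epsilon'<\epsilon$ and all large $N$, there is a task that $N$ clients solve under $\epsilon$-LDP and that $e^{\Omega(N)}$ clients cannot solve under $\epsilon'$-LDP, whatever the sampling rule and the number of rounds. A population of $e^{O(N)}$ clients always suffices, so the gap is optimal up to the constant in the exponent. The separation follows from matching bounds for one risk minimization problem: for bounded $\epsilon$, its optimal risk stays near $-\frac12\tanh^2(\epsilon/4)$ at every population size from $N$ to $e^{\Omega(N)}$. Each client holds one i.i.d. record. The problem is specially constructed, with a pairwise loss, very long records and outputs, and a very large number of rounds. The results concern pure LDP, and the separation extends to $(\epsilon',\delta)$-LDP when $\epsilon'<\epsilon/2$ and $\delta$ is small compared with the inverse population size.

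## 1. INTRODUCTION AND RELATED WORK

In federated learning with personalized LDP, each client chooses a privacy budget and the server decides whom to contact. Chen et al. [1] sample clients repeatedly, calibrate their noise to the number of participations, and choose sampling probabilities by minimizing a convergence bound. Behind such designs lies a question that does not depend on the algorithm: how many clients with budget $\epsilon'$ does it take to replace clients with budget $\epsilon$?

The known answers are reassuring. With a trusted curator, subsampling reduces a bounded $\epsilon$ by a constant factor at a constant-factor cost in data [2]. In the local model with $\epsilon\le1$, standard estimation rates depend on the effective sample size $n\epsilon^2$ [3], which becomes $\sum_i\epsilon_i^2$ for mean estimation with personalized budgets [4]. If each client speaks once, simulation by statistical queries gives a polynomial exchange for every task [2]. For tasks derived from two-party communication problems, the sample complexity of such protocols is proportional to $\epsilon^{-2}$ when $\epsilon$ is bounded [5, 6]. Cyffers and Ziani [9] show that personalized budgets gain little over a single threshold in mean estimation, and conjecture similar conclusions for other tasks.

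Repeated participation, also called full interaction, is less well understood. It can save polynomially [7] and even exponentially [5] many clients compared with single participation. Those results compare two modes of interaction at one privacy level, and the lower bounds of [7, 8] for fully interactive protocols have the usual dependence on $\epsilon$. We know of no published exponential separation between two constant privacy levels. Our contributions are as follows.

- **Risk Determined by the Budget:** We construct a pairwise risk minimization problem whose optimal risk under pure $\epsilon$-LDP is within $\kappa$ of $-\frac12\tanh^2(\epsilon/4)$ for every population size between $N$ and $e^{\kappa^2N/50}$. Here $\epsilon$ ranges over a fixed bounded interval and $N$ is large (Theorem 1).
- **Exponential Hierarchy:** Any fixed reduction of the budget can raise the required population from $N$ to $e^{\Omega(N)}$, and never beyond $e^{O(N)}$ (Corollary 1 and Proposition 1).
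- **Consequences for Personalization:** No positive weight per budget measures the value of a population across all tasks, even up to polynomial losses. For some tasks and populations of size $n$, personalization saves a factor $\Omega(n/\log^3n)$ over every single threshold (Corollary 2).

Several ingredients have precedents. Hiding the relevant layers of a large tree comes from the hidden layers problem [5, 10]. Indexing fresh randomness by the preceding output resembles the Fiat–Shamir transform [12], and choosing a random scale resembles the window selection of [13]. The correlation bound uses Witsenhausen's tensorization argument [11].

## 2. PRELIMINARIES AND MODEL

### 2.1. Overview

A server interacts with $n$ clients. Client $i$ holds one record $z_i$, and the records are drawn independently from an unknown distribution $P$ on a finite set $\mathcal Z$. A record is the unit of protection and may be an entire local dataset.

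A *protocol* is a finite tree. At each node, either the server or a client named by the node sends a message from a finite alphabet. The law of a client's message depends on the node and on its record. The law of a server message depends only on the node. The leaf reached is the *transcript*, and it determines an output $y$. There is no bound on depth, alphabet size or computation. This model includes adaptive client sampling. It also includes private client memory, which can be averaged out given the record and the messages so far.

**Definition 1. $(\epsilon_i,\delta)$-Personalized LDP:** *For every client $i$, every two inputs that differ only in $z_i$, and every set $S$ of transcripts, the two transcript laws satisfy $\Pr[S]\le e^{\epsilon_i}\Pr'[S]+\delta$. A protocol is $\epsilon$-LDP if this holds with all $\epsilon_i=\epsilon$ and $\delta=0$.*

Given a loss $f$ with values in $[-1,1]$, the server wants to minimize the pairwise risk
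$$F_P(y)=\mathbb E_{z,z'\sim P}\,f(y;z,z'),$$
where $z,z'$ are independent. We write
$$\rho=\tanh(\epsilon/4),\qquad R(\epsilon)=-\rho^2/2.$$

### 2.2. Proposed Construction and Problem Formulation

The output is a long sequence of signs. Each record marks some positions, and the goal is to give opposite signs to the marks of two random records. The parameters are integers $N,k,\Lambda,M$ and a probability $\gamma$.

**Intervals.** Let $G=N(k+1)^{\Lambda+1}$. Divide the *stages* $1,\dots,G$ into $N$ equal consecutive *blocks*, which are the intervals of level $0$. Each interval of level at most $\Lambda$ is divided into $k+1$ equal children, numbered $0,\dots,k$ from left to right. Intervals of level $\Lambda+1$ are single stages. We write intervals as $I=(l,r]$.

**Grid.** Let $O=(G+1)^{M+1}$ and $D=2O$. An output is a string $y$ of length $D$ over the alphabet $\{\pm1\}^N$, with entries $y_{s,h}$. A *grid* consists of an offset $o\in[O]$ and a spacing $\Delta\in\{(G+1)^m:m\in[M]\}$. It defines the positions
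$$s_g=o+g\Delta,\qquad 0\le g\le G+1.$$
Strings of length $s_0$ are called *stems*. We write $y\sqsupseteq v$ if $y$ extends $v$.

**Records and loss.** An *address* is a pair $(I,v)$, where $I=(l,r]$ has level at most $\Lambda$ and $v$ is a string of length $s_l$. A record $z$ consists of a grid and a digit $z(I,v)\in[k]$ for every address.

Given $y$, start at block $h$ and repeatedly move from $I=(l,r]$ to its child numbered $z(I,y_{\le s_l})$. Child $0$ is never selected. If this ends at stage $g$, the *mark* of $z$ in block $h$ is $\sigma_h=s_g$. Whether a position $s$ is the mark can be decided from $z$ and $y_{<s}$. With $\sigma'_h$ the marks of $z'$, put
$$f(y;z,z')=\frac1N\sum_{h=1}^N \mathbf 1\{\sigma_h\ne\sigma_h'\}\,y_{\sigma_h,h}\,y_{\sigma'_h,h}.$$

**Distributions.** The *subtable* at an address $(I,v)$ consists of the digits at all addresses $(I',v')$ with $I'\subseteq I$ and $v'\sqsupseteq v$. A random *instance* $\theta$ has the following independent parts:

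1. a uniform grid and a uniform hidden level $\ell\in[\Lambda]$;
2. uniform *shared digits* at all addresses of level below $\ell$;
3. a pair of independent uniform subtables at each address of level $\ell$;
4. for each stem, a label *void*, assigned with probability $\gamma$.

A record from $P_\theta$ contains the grid and the shared digits. Independently at each address $(I,v)$ of level $\ell$, it takes one of the two subtables by a fair coin. If the stem of $v$ is void, it takes a fresh uniform subtable instead. Void stems are a device for the proof. Averaged over $\theta$, and given the grid and $\ell$, a record has independent uniform digits. Thus a single record is independent of $\ell$.

Given $y$, the shared digits select in block $h$ a level-$\ell$ interval $I_h$ and its address $\alpha_h$. A subtable $a$ at $\alpha_h$ then selects a mark $\sigma_h(a)$, whose sign is $u_h(a)=y_{\sigma_h(a),h}$. Define
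$$U_h(a,b)=u_h(a)u_h(b)-\mathbf 1\{\sigma_h(a)=\sigma_h(b)\}\in\{-1,0,1\}.$$
For each $a$, a uniform $b$ has the same mark with probability at most $1/k$. Hence $\mathbb E_{a,b}U_h\ge-1/k$. Writing $(a_h,b_h)$ for the pair at $\alpha_h$ and $F_\theta$ for $F_{P_\theta}$, we have
$$F_\theta(y)=\frac1{2N}\sum_hU_h(a_h,b_h)\ \text{ if the stem of $y$ is not void},\qquad F_\theta(y)\ge-\frac1k\ \text{ otherwise}.\tag{1}$$

**Algorithm 1: Randomized Response at One Mark**

> **Data:** $N$ clients with budget $\epsilon$. **Result:** $y$.
>
> **for** $s=1,\dots,D$ **do**
> - Each client $h$ decides from $y_{<s}$ whether $s$ is its mark in block $h$.
> - It sends a random sign $y_{s,h}$ with mean $\rho$ if so, and with mean $-\rho$ otherwise.
> - The server broadcasts $(y_{s,1},\dots,y_{s,N})$.

## 3. THEORETICAL ANALYSIS

This section bounds the risk from both sides and combines the two bounds into our main result.

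**Theorem 1** (Optimal Risk over an Exponential Range of Populations). *Fix $\bar\epsilon>0$ and $0<\kappa\le1/4$, and let $c=\kappa^2/50$. For all sufficiently large $N$, there are a pairwise loss with values in $[-1,1]$, a finite family $\mathcal P$ of distributions, and a prior on $\mathcal P$ such that, for every $0<\epsilon\le\bar\epsilon$:*

*(a) Some $\epsilon$-LDP protocol with $N$ clients achieves $F_P(y)\le R(\epsilon)+\kappa$ with probability at least $1-e^{-cN}$, for every $P\in\mathcal P$.*

*(b) Every $\epsilon$-LDP protocol with at most $e^{cN}$ clients achieves $F_P(y)\le R(\epsilon)-\kappa$ with probability at most $e^{-cN}$, when $P$ is drawn from the prior.*

*Proof.* See Section 3.3.

### 3.1. Privacy and Utility Analysis

**Lemma 1** (Guarantee of Algorithm 1). *Algorithm 1 is $\epsilon$-LDP. If $k\ge4/\kappa$, it achieves $F_\theta(y)\le R(\epsilon)+3\kappa/4$ with probability at least $1-\gamma-e^{-\kappa^2N/2}$ over $\theta$ and the execution.*

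*Proof.* See Appendix A.

**Remark.** A client's record contains only one of the two relevant marks. The client raises the sign there and leaves it low at the other mark, without knowing where that mark is. This creates negative correlation.

### 3.2. Lower Bound Analysis

The next lemma explains why additional clients do not strengthen this correlation. The function $r_i$ will be the likelihood factor of client $i$.

**Lemma 2** (Limit on Negative Correlation). *For all $n,\bar\epsilon$ and $\zeta>0$, there is $\xi>0$ with the following property. Let $\epsilon\le\bar\epsilon$, and let $r_1,\dots,r_n$ be positive functions on a finite probability space such that*
$$\max r_i\le e^\epsilon\min r_i\quad\text{for all }i,\qquad \Big|\mathbb E\prod_{i\in S}r_i-1\Big|\le\xi\quad\text{for all }S\subseteq[n].$$
*Then, for every function $u$ with $|u|\le1$ and independent points $a,b$,*
$$\mathbb E\Big[u(a)u(b)\prod_{i=1}^n\frac{r_i(a)+r_i(b)}2\Big]\ge-\rho^2-\zeta.$$

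*Proof.* See Appendix B.

**Theorem 2** (Lower Bound for Arbitrary Protocols). *Fix $\bar\epsilon>0$, $0<\kappa\le1/4$, integers $N,n\ge1$, $0<\gamma<1$ and $\zeta>0$. There are $k\ge7/\kappa$, $\Lambda$ and $M$ such that, for every $\epsilon\le\bar\epsilon$, every $\epsilon$-LDP protocol with at most $n$ clients satisfies*
$$\Pr[F_\theta(y)\le R(\epsilon)-\kappa]\le Cn^3N\gamma^{-1}e^{-\kappa^2N/7}+\zeta.$$
*The probability includes the choice of $\theta$, and $C$ depends only on $\bar\epsilon$.*

*Proof.* See Appendix C.

**Remark.** The proof excludes three ways of bypassing Lemma 2. The unknown grid prevents the server from repeating an unsuccessful block. The unknown level $\ell$ prevents clients with the earlier mark from signalling to clients with the later one. Finally, a search among complete candidate outputs improves the success probability by only a factor polynomial in $n$, beyond a term already allowed for in the exponent.

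### 3.3. Proof of Theorem 1

Apply Theorem 2 with $n=\lfloor e^{cN}\rfloor$ and $\gamma=\zeta=e^{-2cN}$. Since $\kappa^2/7-5c=15c/7>2c$, its bound is at most $2e^{-2cN}$ for large $N$.

Call $\theta$ *good* if, at every budget in $\{0,\kappa,2\kappa,\dots\}\cap[0,\bar\epsilon]$, Algorithm 1 misses the target of Lemma 1 with probability at most $e^{-cN}$. By Lemma 1 and Markov's inequality, $\theta$ is good with probability at least $1/2$ for large $N$. Let $\mathcal P$ consist of the good $P_\theta$, and condition the prior on goodness. This at most doubles the preceding bound, which proves (b). For (a), round $\epsilon$ down to a multiple of $\kappa$ and use $|R'|\le1/4$. ∎

## 4. CONSEQUENCES FOR PERSONALIZED BUDGETS

A *task* specifies a family of distributions and a set of acceptable outputs for each. Guarantees below hold for every distribution in the family. Impossibility statements hold on average over a prior, and hence in the worst case. All proofs are in Appendix D.

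**Corollary 1** (Exponential Hierarchy). *For any $0<\epsilon'<\epsilon$, there is $c>0$ such that, for all large $N$, some task has these properties:*

1. *$N$ clients solve it under $\epsilon$-LDP with probability at least $1-e^{-cN}$.*
2. *Every $\epsilon'$-LDP protocol with at most $e^{cN}$ clients succeeds with probability at most $e^{-cN}$.*
3. *Every $(\epsilon_i,0)$-personalized protocol with at most $e^{cN}$ clients and $\sum_{i:\epsilon_i>\epsilon'}\epsilon_i\le cN/2$ succeeds with probability at most $e^{-cN/2}$.*

**Remark.** Assign any positive weight $v(\epsilon_i)$ to each budget, for example $\epsilon_i^2$. The population in item 2 can have exponentially more total weight than the population in item 1, and it still fails.

The standard rejection sampling simulation [2] shows that no larger gap is possible.

**Proposition 1** (Matching Simulation). *Fix $0<\epsilon'<\epsilon$. For every $\epsilon$-LDP protocol with $N$ clients and every $0<\zeta<1/2$, some $\epsilon'$-LDP protocol with $e^{\epsilon N}\mathrm{poly}(N,1/\zeta)$ clients has an output law within total variation $\zeta$ of the original, for every $P$.*

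A *threshold protocol* chooses one level $\tau$, discards the clients with $\epsilon_i<\tau$, and is $\tau$-LDP for the others.

**Corollary 2** (Gain from Personalization). *Fix $0<\epsilon'<\epsilon$. For infinitely many $n$, there are a task and a population of $n$ clients with budgets in $\{\epsilon',\epsilon\}$ such that a personalized protocol succeeds with probability $1-o(1)$. Every threshold protocol succeeds with probability at most $1/2+o(1)$, even when both budget groups are enlarged by a factor $\Omega(n/\log^3n)$.*

**Remark.** The small gains found in [9] for mean estimation therefore do not extend to all tasks in the fully interactive local model.

**Corollary 3** (Approximate Privacy). *If $0<\epsilon'<\epsilon/2$, there are $c,C>0$ such that, for all large $N$, some task satisfies item 1 of Corollary 1, while every $(\epsilon',\delta)$-LDP protocol with $n\le e^{cN}$ clients succeeds with probability at most $e^{-cN}+Cn\delta$.*

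## 5. CONCLUSION

With repeated participation, any two constant privacy levels are exponentially separated on some task, and this is the largest possible order of separation. A general exchange between budgets and clients therefore needs assumptions on the task or on the amount of interaction. Our construction has a pairwise loss, and its record length, output length and number of rounds are far larger than the population. We do not prove a separation for convex training or for tasks with short outputs.

## APPENDIX

### A. Proof of Lemma 1

Fix a transcript $y$. Every record has exactly one mark in block $h$. The probability of client $h$'s messages is therefore a quantity independent of its record, multiplied by $(\frac{1+\rho}{1-\rho})^{\pm1}=e^{\pm\epsilon/2}$. This proves $\epsilon$-LDP.

The stem of the output is independent of the void labels, so it is void with probability $\gamma$. Suppose it is not void. The pair $(a_h,b_h)$ is uniform given the execution before $I_h$ and the pairs used in earlier blocks. With probability $1-1/k$, its two subtables select different children of $I_h$.

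In that case the two marks lie in distinct known children, and each mark is recognizable before its sign is sent. One is the mark of client $h$, where the sign has conditional mean $\rho$. At the other, the sign has conditional mean $-\rho$. Their product has mean $-\rho^2$.

Thus $U_h$ has conditional mean at most $-\rho^2+2/k$. By the Azuma–Hoeffding inequality, $N^{-1}\sum_hU_h\le-\rho^2+2/k+\kappa$ except with probability $e^{-\kappa^2N/2}$. Now apply (1). ∎

### B. Proof of Lemma 2

Let $t_i=\min r_i$. Given $a$, choose independent bits $X_i$ such that $t_ie^{\epsilon X_i}$ has mean $r_i(a)$. Replace $r_i$ by $t_ie^{\epsilon X_i}$, and replace $u$ by $\mathbb E[u\mid X]$. This changes neither the moments in the hypothesis nor the expectation in the conclusion.

For $\xi\le1/2$, the data $\epsilon$, $(t_i)$, the law of $X$ and the function $u:\{0,1\}^n\to[-1,1]$ range over a compact set. By continuity, it suffices to prove the lower bound $-\rho^2$ when $\xi=0$. The case $\epsilon=0$ is immediate, so assume $\epsilon>0$.

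Now $\mathbb E\prod_{i\in S}(r_i-1)=0$ for every nonempty $S$. Each $r_i$ is a nonconstant affine function of $X_i$, so the bits $X_i$ are independent. Discard any constant bits. Let $p=\Pr[X_i=1]$ and $q=pt_ie^\epsilon$. Since $\mathbb Er_i=1$, we have $1-q=(1-p)t_i$.

Weight two independent copies $X,X'$ by $\prod_i(r_i(X)+r_i(X'))/2$. Under the resulting probability law, the pairs $(X_i,X_i')$ are independent. Pair $i$ is the equal mixture of $\mathrm{Ber}(p)\otimes\mathrm{Ber}(q)$ and its transpose. Its correlation is $-\chi_i$, where
$$\chi_i=\frac{(q-p)^2}{(p+q)(2-p-q)}.$$
Put $A=\sqrt{q(1-p)}$ and $B=\sqrt{p(1-q)}$. Then $A/B=e^{\epsilon/2}$, and $A+B\le1$ by Cauchy–Schwarz. The numerator of $\chi_i$ is $(A^2-B^2)^2$. Its denominator is $A^2+B^2+p(1-p)+q(1-q)\ge(A+B)^2$. Therefore
$$\chi_i\le(A-B)^2=\rho^2(A+B)^2\le\rho^2.$$
Expanding $u$ in the product orthonormal basis of the common marginal gives
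$$\mathbb E[u(X)u(X')]=\sum_S\hat u(S)^2\prod_{i\in S}(-\chi_i)\ge-\rho^2.\qquad∎$$

### C. Proof of Theorem 2

Add silent clients so that there are exactly $n$. Put
$$H=e^{\bar\epsilon},\qquad K=H^n,\qquad\lambda=\kappa/7,\qquad\beta=\rho^2+2\kappa.$$
We will choose small $\xi,\eta>0$, then large $k,\Lambda$, and finally large $M$.

#### C.1. Likelihood processes

Fix any record $z_0$, and let $Q$ be the transcript law when all clients hold $z_0$.

We may assume that each step has conditional $Q$-probability at least $1/3$. To arrange this, partition $[0,1]$ into cells whose lengths are the $Q$-probabilities of the possible messages. The sender draws its message and then a uniform point in that cell. It reveals the cell through binary cuts of the current segment. Cut at a cell boundary if one lies in the middle third, and at the midpoint otherwise. This terminates: segments eventually contain at most one boundary, and halving moves that boundary into the middle third. The extra information is independent of the records given the message, so privacy is preserved. Pad all transcripts to a common length $T$ with server coins.

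Let $L_t^i(z)$ be the product, over client $i$'s messages up to time $t$, of their probability under $z$ divided by their probability under $z_0$. Privacy gives
$$H^{-1}\le L_t^i(z)\le H,\qquad L_t^i(z)\le e^\epsilon L_t^i(z').$$
Each $L_t^i(z)$ is a $Q$-martingale. Only one client speaks at a time, so products over distinct clients of fixed averages of these processes are also $Q$-martingales. Write $P(L)$ for the mean of $L$ under $P$. Under $P_\theta$, the transcript has $Q$-density $W_T(\theta)$, where
$$W_t(\theta)=\prod_iP_\theta(L_t^i)\le K.$$
Unless stated otherwise, expectations below use a transcript drawn from $Q$ and an independent instance. Sums over stems are taken for a fixed grid.

#### C.2. Threads

For a string $v$, let $\mu_t(v)$ be the conditional $Q$-probability at time $t$ that $y\sqsupseteq v$. This is a martingale with $\mu_t(v)\le3\mu_{t-1}(v)$. We say that $v$ *opens* at the first time when $\mu_t(v)\ge\eta$. Optional stopping gives, for every $s$,
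$$\sum_{|v|=s}Q(v\text{ opens})\le1/\eta.\tag{2}$$

Fix a grid and a stem $w$. Let $\tau_g$ be the first time at which some string of length $s_g$ extending $w$ opens, or $T$ if none does. Then $\tau_0\le\dots\le\tau_{G+1}$. All these times equal $T$ if $w$ never opens.

The *thread* $\hat y^w$ is a string of length $s_G$ that begins with $w$. Its entries in $(s_{g-1},s_g]$ are copied from the first string of length $s_{g+1}$ extending $w$ to open. Break ties lexicographically, and use a fixed default if none opens. The thread up to position $s_g$ is known at time $\tau_{g+1}$.

**Lemma 3.** *With probability at least $1-2G/(\eta M)$ over the transcript and the grid, $y\sqsupseteq\hat y^w$, where $w$ is the stem of $y$.*

*Proof.* Every prefix of $y$ opens by time $T$. If the conclusion fails, then for some $g\in[G]$ an opened string $v$ of length $s_{g+1}$ has a longest common prefix with $y$ of length $j\in[s_0,s_g)$. Hence $|v|-j\in(\Delta,(G+1)\Delta]$.

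These ranges are disjoint for different spacings. Given the transcript, $v$ and $g$ therefore determine $\Delta$, and then $|v|$ determines $o$. By (2), the expected number of failing grids is at most $GD/\eta$. There are $OM=DM/2$ grids. ∎

For an interval $I=(l,r]$, define
$$\mathrm{pre}(I)=\tau_l,\qquad\mathrm{in}(I)=\tau_{l+1},\qquad\mathrm{out}(I)=\tau_{r+1}.$$
The address of $I$ along the thread is known at $\mathrm{in}(I)$, and all its signs are known at $\mathrm{out}(I)$. For consecutive children, the time $\mathrm{out}$ of one equals the time $\mathrm{in}$ of the next. If $J$ is a child of $I$ other than child $0$, then $\mathrm{in}(I)\le\mathrm{pre}(J)$.

#### C.3. The hypotheses of Lemma 2 hold along the output

Fix $w$, and define $I_h,\alpha_h,u_h,U_h$ using its thread. Draw an instance $\theta^0$. For $h=1,\dots,N$, obtain $\theta^h$ from $\theta^{h-1}$ by replacing the pair at $\alpha_h$ with a fresh uniform pair $(a_h,b_h)$. Given the transcript, every $\theta^h$ has the original prior law.

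For a fixed $h$, let $f_t^i(a)$ be the mean of $L_t^i(z)$ when $z\sim P_{\theta^{h-1}}$ has its subtable at $\alpha_h$ overwritten by $a$. This function does not depend on the pair at $\alpha_h$. If $w$ is not void, then
$$P_{\theta^h}(L_t^i)=\tfrac12\big(f_t^i(a_h)+f_t^i(b_h)\big).$$
Set
$$m_i=P_{\theta^{h-1}}(L^i_{\mathrm{in}(I_h)}),\qquad r_i(a)=f^i_{\mathrm{out}(I_h)}(a)/m_i.$$
Then $\max r_i\le e^\epsilon\min r_i$. Define two events:

- $\mathcal A_h$: $\ |\mathbb E_a\prod_{i\in S}r_i(a)-1|\le\xi$ for every $S\subseteq[n]$, with $a$ uniform.
- $\mathcal B_h$: $\ W_{\mathrm{in}(I_h)}(\theta^h)\le2W_{\mathrm{in}(I_h)}(\theta^{h-1})$.

**Lemma 4.** *There is $C'$, depending only on $n,N,\bar\epsilon,\xi$, such that*
$$\sum_w\Pr\big[y\sqsupseteq\hat y^w,\ w\text{ is not void},\ \text{some }\mathcal A_h\text{ or }\mathcal B_h\text{ fails}\big]\le C'\Big(\eta+\frac1{\eta\Lambda}+\frac1{\eta k}\Big).$$

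*Proof.* Fix $h$, and write $I=I_h$. Let $a$ be a uniform subtable at $\alpha_h$, and let $J$ be the child of $I$ that it selects. In each of the following three estimates, we may replace $\theta^{h-1}$ by an instance $\theta$ independent of the transcript.

*Step 1: the subtable has little influence at $\mathrm{pre}(I)$.* We claim
$$\sum_w\mathbb E\big[\mathbf 1\{y\sqsupseteq\hat y^w\}\operatorname{Var}_af^i_{\mathrm{pre}(I)}(a)\big]\le6H^2\eta.\tag{3}$$
For any fixed level-$\ell$ address $\alpha$, define $f_t^i$ in the same way and let $V_{\alpha,t}=\operatorname{Var}_af_t^i(a)$. Given $\theta$, this is a submartingale.

Under $P_\theta$, the subtables $z_\alpha$ are independent. Hence
$$\sum_\alpha\operatorname{Var}\big(\mathbb E[L_T^i\mid z_\alpha]\big)\le\operatorname{Var}L_T^i\le H^2.$$
At a void address, the summand is $V_{\alpha,T}$. At any other address, its average over the pair at $\alpha$ is $V_{\alpha,T}/2$. Thus $\sum_\alpha\mathbb EV_{\alpha,T}\le2H^2$.

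For $\alpha=(I',v)$, let $t_\alpha$ be the stopping time $\mathrm{pre}(I')$ for the stem of $v$. Either $t_\alpha=0$, in which case $V_{\alpha,t_\alpha}=0$, or $\mu_{t_\alpha}(v)\le3\eta$. The left side of (3) is therefore at most
$$\sum_{\alpha=(I',v)}\mathbb E[\mathbf 1\{y\sqsupseteq v\}V_{\alpha,t_\alpha}]=\sum_{\alpha=(I',v)}\mathbb E[\mu_{t_\alpha}(v)V_{\alpha,t_\alpha}]\le3\eta\sum_\alpha\mathbb EV_{\alpha,T}.$$
This proves (3).

*Step 2: the likelihood changes little outside $J$.* With all functions evaluated at $a$, we claim
$$\sum_w\mathbb E\Big[(f^i_{\mathrm{in}(I)}-f^i_{\mathrm{pre}(I)})^2+(f^i_{\mathrm{in}(J)}-f^i_{\mathrm{in}(I)})^2+(f^i_{\mathrm{out}(I)}-f^i_{\mathrm{out}(J)})^2\Big]\le\frac{3H^2}{\eta\Lambda}.\tag{4}$$
Fix a record $z$. Along the thread, its digits select a chain $I^0\supset\dots\supset I^{\Lambda+1}$ in block $h$. The interval $I^{d+1}$ is known at $\mathrm{in}(I^d)$. Consequently
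$$\tau_0\le\mathrm{in}(I^0)\le\mathrm{pre}(I^1)\le\mathrm{in}(I^1)\le\dots\le\mathrm{in}(I^{\Lambda+1})\le\mathrm{out}(I^{\Lambda+1})\le\dots\le\mathrm{out}(I^0)$$
is a chain of stopping times.

Consider the three increments in (4) with $L^i(z),I^d,I^{d+1}$ in place of $f^i,I,J$. For each type of increment, the time periods for $d=1,\dots,\Lambda$ do not overlap. By orthogonality, their second moments sum to at most
$$\mathbb E\big(L_T^i(z)-L^i_{\tau_0}(z)\big)^2\le H^2Q(w\text{ opens}).$$
Now draw $z\sim P_\theta$. The level $\ell$ is uniform and independent of $z$ and the transcript, so taking $d=\ell$ divides this bound by $\Lambda$. Here $I^\ell=I$, and $I^{\ell+1}$ is the child selected by $z_{\alpha_h}$. That subtable is uniform given the transcript and all of $\theta$ except the pair at $\alpha_h$. Condition on these data and on $z_{\alpha_h}$, apply Jensen's inequality, and sum using (2). This proves (4).

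*Step 3: averaging over the children.* For $S\subseteq[n]$, put
$$Y_S=\mathbb E_a\prod_{i\in S}\frac{f^i_{\mathrm{out}(J)}(a)}{f^i_{\mathrm{in}(J)}(a)}=\frac1k\sum_{j=1}^kY_{S,j},$$
where $Y_{S,j}$ averages over the subtables that select child $j$.

Given $\theta$, the variable $Y_{S,j}$ is known at the time $\mathrm{out}$ of child $j$. By the product martingale property, it has conditional mean $1$ at the time $\mathrm{in}$ of that child. It is at most $K^2$, and it equals $1$ if $w$ never opens. The variables $Y_{S,j}-1$ are thus orthogonal, and (2) gives
$$\sum_w\mathbb E(Y_S-1)^2\le\frac{K^4}{\eta k}.\tag{5}$$

*Step 4: combining the estimates.* Call two quantities *close* if their squared difference, restricted to $\{y\sqsupseteq\hat y^w,\ w\text{ not void}\}$ and summed in expectation over $w$, is $O(\eta+1/(\eta\Lambda)+1/(\eta k))$. The implied constants may depend on $n$ and $\bar\epsilon$. All $f_t^i$ and $m_i$ lie in $[H^{-1},H]$, so their products and ratios preserve closeness.

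Let $\bar f_i=\mathbb E_af^i_{\mathrm{pre}(I)}(a)$. By (3) and (4), both $f^i_{\mathrm{in}(I)}(a)$ and $f^i_{\mathrm{in}(J)}(a)$ are close to $\bar f_i$. This applies in particular to each member of the old and the new pair at $\alpha_h$. Hence $m_i$ and $P_{\theta^h}(L^i_{\mathrm{in}(I)})$ are both close to $\bar f_i$, and the ratio of the two weights in $\mathcal B_h$ is close to $1$.

Also, by (4), $r_i(a)$ is close to $f^i_{\mathrm{out}(J)}(a)/f^i_{\mathrm{in}(J)}(a)$. So $\mathbb E_a\prod_{i\in S}r_i(a)$ is close to $Y_S$, which is close to $1$ by (5). Markov's inequality and a union bound over $h$ and $S$ finish the proof. ∎

**Choice of parameters.** On $\mathcal A_h$, the weight $\prod_i(r_i(a)+r_i(b))/2$ has mean at most $(1+\xi)^2$. It is bounded by $K^2$, so equal marks carry weight at most $K^2/k$. By Lemma 2, we can fix $\xi$ such that, for all large $k$, the event $\mathcal A_h$ implies
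$$\mathbb E_{a,b}\Big[(1-\lambda U_h(a,b))\prod_i\frac{r_i(a)+r_i(b)}2\Big]\le\Gamma:=1+\lambda\rho^2+\lambda^2.\tag{6}$$
Next choose $\eta$, then $k\ge7/\kappa$ and $\Lambda$, and then $M$, so that the error bounds in Lemmas 3 and 4 sum to at most $\zeta/K$. These choices do not depend on the protocol or on $\epsilon\le\bar\epsilon$.

Abbreviate $U_h=U_h(a_h,b_h)$. Let $\mathcal S_w$ be the event that $y\sqsupseteq\hat y^w$, the stem $w$ is not void, all $\mathcal A_h$ and $\mathcal B_h$ hold, and $\sum_hU_h\le-\beta N$. A void stem cannot reach the target risk, by (1). Since $W_T\le K$, the success probability of the protocol is at most
$$\zeta+\sum_w\mathbb E[W_T(\theta^N);\mathcal S_w],\tag{7}$$
averaged over the grid.

#### C.4. Searching among stems

The following inequality controls what can be gained by selecting a favorable stem.

**Lemma 5.** *Fix the thread and the shared digits. For every function $g$ of the subtable at $\alpha_h$,*
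$$\mathbb E_{a,b}\Big[(1-\lambda U_h(a,b))\Big(\frac{g(a)+g(b)}2\Big)^2\Big]\le(1+5\lambda^2)\,\mathbb Eg^2.$$

*Proof.* Write $g=t+g_0$, where $t$ is constant and $\mathbb Eg_0=0$. First use the weight $1-\lambda u_h(a)u_h(b)$. The three terms of the square contribute at most
$$t^2\big(1-\lambda(\mathbb Eu_h)^2\big)+2\lambda|t|\,\|g_0\|_2+\tfrac{1+\lambda}2\|g_0\|_2^2.$$
Since $2\lambda|t|\|g_0\|_2\le4\lambda^2t^2+\|g_0\|_2^2/4$ and $\lambda\le1/2$, this is at most $(1+4\lambda^2)\mathbb Eg^2$. Equal marks add at most $(\lambda/k)\mathbb Eg^2\le\lambda^2\mathbb Eg^2$. ∎

Lemma 5 bounds the squared norm of a linear map between two $L^2$ spaces. Such norms multiply under tensor products, so the lemma also applies to several addresses at once.

Fix $w$ and condition on $w$ not being void. This can only increase its term in (7). Let $\theta^\circ$ be $\theta^0$ with $w$ declared void and with the pairs under $w$ deleted. The distribution $P_{\theta^\circ}$ has the law of $P_\theta$ given that $w$ is void. Define
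$$x_t^i(\theta)=\frac{P_\theta(L_t^i)}{P_{\theta^\circ}(L_t^i)}-1,\qquad\text{so that}\qquad W_t(\theta)=W_t(\theta^\circ)\prod_i\big(1+x_t^i(\theta)\big).$$

Reveal $\theta^0$ at the start, and then reveal the transcript step by step. At time $\mathrm{in}(I_h)$, pause to reveal $(a_h,b_h)$ and switch the current instance from $\theta^{h-1}$ to $\theta^h$. Simultaneous switches are performed in order. *Phase $h$* is the period during which $\theta^h$ is current. An *alarm* occurs at the first moment, whether a step or a switch, at which $|x_t^i|>1/n$ for some $i$ and the current instance. Initially all $x_t^i$ are zero.

**No alarm.** In this case $W_T(\theta^N)\le eW_T(\theta^\circ)$. Given the transcript and $\theta^\circ$, the $U_h$ are independent and have means at least $-1/k\ge-\kappa$. By Hoeffding's inequality, the total contribution to (7) is at most
$$e^{1-\kappa^2N/2}\sum_w\mathbb E\big[W_T(\theta^\circ)\mathbf 1\{y\sqsupseteq w\}\big]\le\gamma^{-1}e^{1-\kappa^2N/2}.\tag{8}$$
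Indeed, each expectation is the true probability of outputting stem $w$ given that $w$ is void. These probabilities, multiplied by $\gamma$, sum to at most $1$.

**Alarm in phase $h$.** Call this event $\mathcal E_h$, where $0\le h\le N$, and let $t_*$ be the alarm time. Put
$$Z_j=\prod_{j'\le j}(1-\lambda U_{j'}),\qquad Z_{-1}=Z_0=1,$$
and let $\mathcal B_0$ be the sure event. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, on $\mathcal S_w$ we have
$$Z_N\ge e^{(\lambda\beta-\lambda^2)N}.\tag{9}$$

Condition on $\theta^0$, the first $j-1$ fresh pairs, and the transcript up to $\mathrm{out}(I_j)$. These data determine $\mathcal A_j$, while $(a_j,b_j)$ remains uniform. Moreover,
$$W_{\mathrm{out}(I_j)}(\theta^j)=W_{\mathrm{in}(I_j)}(\theta^{j-1})\prod_i\frac{r_i(a_j)+r_i(b_j)}2,$$
with $r_i$ defined for block $j$. By (6), the conditional mean of $W_{\mathrm{out}(I_j)}(\theta^j)(1-\lambda U_j)\mathbf 1_{\mathcal A_j}$ is at most $\Gamma W_{\mathrm{in}(I_j)}(\theta^{j-1})$.

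Between switches, $W$ is a martingale. Alternate this property with the preceding bound for $j=N,\dots,h+1$, and bound the factor for block $h$ by $2$. As $Z_{h-1}$ and $\mathcal B_h$ are known at the alarm, we obtain
$$\mathbb E[W_T(\theta^N)Z_N;\mathcal S_w\cap\mathcal E_h]\le2\Gamma^N\,\mathbb E[W_{t_*}(\theta^h)Z_{h-1};\mathcal B_h\cap\mathcal E_h].$$

Just before the alarm, the current weight is at most $e$ times the weight of $\theta^\circ$. A step changes only one factor $1+x^i$, and every such factor is at most $H$. On $\mathcal B_h$, the switch at most doubles the weight. Hence
$$W_{t_*}(\theta^h)\le2eH\,W_{t_*}(\theta^\circ).$$
At the alarm we also have $1\le n^2\sum_ix^i_{t_*}(\theta^h)^2$.

With $\theta^h$ held fixed, $x_t^i(\theta^h)$ is a martingale under the transcript law with density $W_T(\theta^\circ)$. Its square is a submartingale under that law, so we may advance from $t_*$ to $T$. This yields
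$$\mathbb E[W_T(\theta^N)Z_N;\mathcal S_w\cap\mathcal E_h]\le4eH\,\Gamma^Nn^2\sum_i\mathbb E\big[W_T(\theta^\circ)Z_{h-1}\,x_T^i(\theta^h)^2\big].\tag{10}$$

Let $z_w$ denote all level-$\ell$ subtables of a record under stem $w$. Define
$$\varphi_w^i(z_w)=\frac{\mathbb E_{P_{\theta^\circ}}[L_T^i\mid z_w]}{P_{\theta^\circ}(L_T^i)}-1.$$
Then $x_T^i(\theta^h)=P_{\theta^h}(\varphi_w^i)$. Given the transcript and $\theta^\circ$, the pairs of $\theta^h$ under $w$ are independent and uniform. Apply the tensor product of Lemma 5 at $\alpha_1,\dots,\alpha_{h-1}$, and Jensen's inequality at the other addresses. This bounds the conditional mean of $Z_{h-1}x_T^i(\theta^h)^2$ by
$$(1+5\lambda^2)^N\|\varphi_w^i\|_2^2,$$
where the norm is taken under uniform $z_w$.

For a fixed instance $\theta$, the collections $z_w$ under void stems are independent and uniform. The corresponding functions $\varphi_w^i$ are orthogonal projections of $L_T^i/P_\theta(L_T^i)-1$ onto mutually orthogonal subspaces. Their squared norms therefore sum to at most $H^4$, and
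$$\sum_w\mathbb E\big[W_T(\theta^\circ)\|\varphi_w^i\|_2^2\big]=\gamma^{-1}\,\mathbb E\Big[W_T(\theta)\sum_{w\text{ void}}\|\varphi_w^i\|_2^2\Big]\le\gamma^{-1}H^4.$$

Combine this with (9) and (10), and sum over $h$, $i$ and $w$. The total contribution of alarms to (7) is at most
$$4eH^5n^3(N+1)\gamma^{-1}\exp\big(N[-\lambda\beta+\lambda^2+\lambda\rho^2+\lambda^2+5\lambda^2]\big).$$
The bracket equals $-2\kappa\lambda+7\lambda^2=-\kappa^2/7$. Adding (8) proves Theorem 2. ∎

### D. Proofs for Section 4

**Corollary 1.** Apply Theorem 1 with $\bar\epsilon=\epsilon$ and $\kappa=(R(\epsilon')-R(\epsilon))/2$. Call an output acceptable if its risk is at most $R(\epsilon)+\kappa=R(\epsilon')-\kappa$. This gives items 1 and 2.

For item 3, replace the record of every client with $\epsilon_i>\epsilon'$ by a fixed record. The resulting protocol is $\epsilon'$-LDP. The probability of each transcript changes by a factor at most $e^{cN/2}$, so item 2 applies. ∎

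**Proposition 1.** Use $Q$ and $L_T^i$ from Appendix C.1, and put $K=e^{\epsilon N}$. Draw $m=\lceil K\log(4/\zeta)\rceil$ independent transcripts from $Q$. Accepting each with probability $K^{-1}\prod_iP(L_T^i)$ and returning the first accepted one samples the true law exactly. No transcript is accepted with probability at most $\zeta/4$.

Estimate each of the $mN$ factors by randomized response on fresh clients, and cap the estimated acceptance probabilities at $1$. The factors lie in $[e^{-\epsilon},e^\epsilon]$. By Hoeffding's inequality, $\mathrm{poly}(N,1/\zeta)$ clients per factor make all acceptance probabilities correct to relative error $\zeta/4$, except with probability $\zeta/4$.

Couple the exact and estimated decisions. The exact acceptance probabilities, summed over the trials reached, have expectation at most $1$. Accurate estimates therefore change a decision with probability at most $\zeta/4$. ∎

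**Corollary 2.** Take the task of Corollary 1. Use $N$ clients with budget $\epsilon$ and $n_0=\lfloor e^{cN/2}\rfloor$ clients with budget $\epsilon'$. Append to each record an independent sign with mean $b$ or $-b$, where $b^2=N/n_0$ and the two cases are equally likely under the prior. The server must also identify the sign of this mean.

The first group solves the original task. The second group identifies the sign by randomized response, with error $e^{-\Omega(N)}$.

Now enlarge both groups by the factor $r=\lfloor n_0/N^3\rfloor$. This is $\Omega(n/\log^3n)$ for $n=N+n_0$, and the enlarged population is at most $e^{cN}$. If $\tau\le\epsilon'$, Corollary 1 applies, because clients could generate the appended signs themselves. If $\tau>\epsilon'$, at most $rN$ clients remain. Their appended signs have Kullback–Leibler divergence $O(rNb^2)=O(1/N)$ between the two cases. The success probability is then at most $1/2+o(1)$. ∎

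**Corollary 3.** We convert the protocol to a pure one; a conversion for clients that speak once appears in [14]. Choose $0<\zeta\le1/2$ with $2\epsilon'+6\zeta<\epsilon$, and put $a=\epsilon'+\zeta$.

Fix a client with record $z$, and track its likelihood ratio $L_t$ against $z_0$. Until this ratio first leaves $[e^{-a},e^a]$, call a message *bad* if it would cause an exit. Let $b_t$ and $b_t^\circ$ be the conditional probabilities of a bad message under $z$ and $z_0$. Set both to zero after an exit.

Modify the client as follows:

- If $\sum_{s\le t}(b_s+b_s^\circ)>\zeta$, it behaves as $z_0$ from then on.
- Otherwise it sends each bad message with its probability under $z_0$, and behaves as $z_0$ after sending one.
- It sends the other messages with their probabilities under $z$, multiplied by $(1-b_t^\circ)/(1-b_t)$.

Its likelihood ratio against $z_0$ now always lies in $[e^{-a-2\zeta},e^{a+2\zeta}]$. The modified protocol is thus $(2\epsilon'+6\zeta)$-LDP.

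Fix the other records in the original protocol. On the event $\mathcal E$ of an upward exit,
$$e^a\Pr_{z_0}(\mathcal E)\le\Pr_z(\mathcal E)\le e^{\epsilon'}\Pr_{z_0}(\mathcal E)+\delta.$$
Both probabilities are therefore at most $\delta/(1-e^{-\zeta})$. Downward exits are symmetric. Since $L_t\le e^a$ before an exit,
$$\mathbb E_z\sum_t(b_t+b_t^\circ)\le\Pr_z(\text{exit})+e^a\Pr_{z_0}(\text{exit})=O(\delta).$$

Until the sum exceeds $\zeta$, the original and modified clients can be coupled to send the same non-bad message with probability at least $1-b_t-b_t^\circ$. The sum exceeds $\zeta$ with probability $O(\delta)$, by Markov's inequality. Summing over clients, the two transcript laws are within total variation $O(n\delta)$, with constants depending only on $\epsilon,\epsilon'$. Apply Corollary 1 to the levels $2\epsilon'+6\zeta$ and $\epsilon$. ∎
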